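# The Smallest Adversarial Perturbation That Local Intrinsic Dimensionality Can Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Local intrinsic dimensionality (LID) is widely used to flag adversarial samples. Weerasinghe et al. (2021) argued for this practice by relating the LID of a perturbed point to the size $\delta$ of the perturbation, measured relative to the distance to a benign reference point. We determine how small $\delta$ can be in any guarantee of this kind. We consider $n$ samples from an $m$-dimensional manifold of smoothness $\beta$, and all detectors that use distances to the query and to $J<m$ nearby benign reference points. The smallest detectable $\delta$ has order $n^{-\beta/(2m+\beta\min\{m-J,4\})}$, with $n\ln n$ in place of $n$ when $m-J=4$. We also find the threshold as a function of the neighborhood size. The main lower bound comes from a twisted sphere whose curvature conceals the perturbation. Without reference points, a simple LID estimate is optimal when $\beta=2$ and $m\ge5$. For $m\ge 6$, one close reference point lowers the detectable displacement by a power of $n$, while the next $m-6$ do not change its order.

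## 1 Introduction

Small, deliberate changes to an input can make an accurate learning system fail. Many defenses therefore screen each input before it is used. They rely on the idea that benign data lie on a low-dimensional manifold and that an attack moves a point off it.

The manifold is unknown, so these defenses usually examine the distances from the query to a benign sample. LID summarizes such distances by the rate at which the number of neighbors grows with the radius. Its estimates are often larger at adversarial points than at benign ones (Ma et al., 2018).

Weerasinghe et al. (2021) study this effect with three points: a benign point $\mathbf a$, its perturbed position $\mathbf b$, and a benign reference point $\mathbf c$. Writing $x=\|\mathbf a-\mathbf c\|$ and $\delta x=\|\mathbf a-\mathbf b\|$, they give bounds on $\mathrm{LID}(\mathbf b)$ and argue that these grow with $\delta$. Their analysis does not say how large $\delta$ must be before a finite sample reveals it. It also leaves open whether another statistic, or more reference points, would do better.

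We answer these questions up to constant factors. Suppose that a detector has $J<m$ reference points and examines $k$ of the $n$ samples. Put $q=m-J$ and

$$
\delta_k=\begin{cases}k^{-1/q},&q\le3,\\ (k\ln k)^{-1/4},&q=4,\\ k^{-1/4},&q\ge5,\end{cases}
\qquad
\delta_n^*=\begin{cases}n^{-\beta/(2m+\beta q)},&q\le3,\\ (n\ln n)^{-\beta/(2m+4\beta)},&q=4,\\ n^{-\beta/(2m+4\beta)},&q\ge5.\end{cases}
\tag{1}
$$

Our contribution is to show that the smallest detectable relative displacement from the manifold has order $\max\{\delta_k,\delta_n^*\}$. We first give an explicit attack of order $\delta_k$ that succeeds even when the detector knows the data distribution. We then construct a manifold that hides a perturbation of order $\delta_n^*$ from the distances to all $n$ samples. Finally, we build a detector that matches both bounds.

## 2 Literature Review

### 2.1 Theory of Dimension and Support Estimation

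Houle (2017) developed the theory of LID, and Levina and Bickel (2004) and Amsaleg et al. (2015) gave estimators based on neighbor distances. Minimax rates are known for the dimension of a manifold (Kim et al., 2019) and for a diffusion-based LID field on a manifold (Seo et al., 2026). These results do not concern the detection of points off the manifold. When all coordinates are available, a $C^\beta$ manifold can be estimated in Hausdorff distance at rate $(\ln n/n)^{\beta/m}$ (Aamari and Levrard, 2019, Theorem 6). We use that rate only for comparison.

Without reference points, our problem is close to estimating the endpoint of a distribution whose distribution function vanishes to order $m/2$. That problem has a classical transition at exponent two (Ibragimov and Has'minskii, 1981; Hall, 1982), which is the origin of the three cases in (1). With reference points, it resembles regression with one-sided errors (Hall and Van Keilegom, 2009; Jirak et al., 2014). Step 4 of our upper bound adapts the use of cellwise extremes by Jirak et al. These results do not give (1), because here the endpoint and the error distribution must both arise from one smooth manifold through the reference points.

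### 2.2 Applications of LID to Adversarial Machine Learning

Ma et al. (2018) proposed LID as a feature for adversarial detection. Athalye et al. (2018) and Lu et al. (2018) found attacks that it misses in experiments. Amsaleg et al. (2021) and Furon (2020) quantify the perturbation needed to change a neighbor rank, which measures the success of an attack rather than its visibility. Hasanebrahimi et al. (2026) justify distance-based scores for vision-language models by an off-manifold argument.

The closest work is that of Weerasinghe et al. (2021), from which we take the reference point and the relative size $\delta$. We know of no earlier matching bounds for detection in their setting.

## 3 Theoretical Overview of LID

Let $F_{\mathbf b}(r)$ be the probability that a sample lies within distance $r$ of $\mathbf b$.

**Definition 1 (Houle, 2017).** $\mathrm{LID}(\mathbf b)=\lim_{r\to0}rF_{\mathbf b}'(r)/F_{\mathbf b}(r)$, when this limit exists.

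With $y=\|\mathbf b-\mathbf c\|$ and a small $\eta>0$, the bounds of Weerasinghe et al. take the form

$$
\frac{\ln\big(F_{\mathbf b}(y)/F_{\mathbf b}(\delta x)\big)}{\ln\big(y/(\delta x)\pm\eta\big)}.
\tag{2}
$$

If $\mathbf b$ is off the support, then $F_{\mathbf b}$ vanishes near zero and the limit in Definition 1 is undefined. A defense instead computes an estimate at a positive radius. For example, if $\widehat F_{\mathbf b}$ is the empirical distribution function, the analogue of (2) at radii $\rho$ and $2\rho$ is

$$
\widehat{\mathrm{LID}}_\rho(\mathbf b)=\log_2\big(\widehat F_{\mathbf b}(2\rho)/\widehat F_{\mathbf b}(\rho)\big).
\tag{3}
$$

Our lower bounds cover (3), the maximum likelihood and moment estimators of LID, nearest neighbor scores, radial kernel density scores, and every combination of these.

## 4 Adversarial Perturbations and LID

| Symbol | Meaning |
|---|---|
| $M$, $m$, $\beta$ | Data manifold, its dimension and its smoothness |
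| $\mathbf b$; $\mathbf c_1,\dots,\mathbf c_J$ | Query; benign reference points |
| $x$ | Scale of the distances to the reference points |
| $q$ | $m-J$ |
| $r_k$ | $(k/n)^{1/m}$, the scale of the $k$-th neighbor distance |
| $k_n$ | Largest integer $k\ge2$ with $r_k^\beta\le\delta_k^2$ |

*Table 1: Notation.*

### 4.1 Problem Setup and Notation

Fix integers $m\ge1$, $d\ge m+2$, $\beta\ge2$ and $0\le J<m$. Fix $L$ sufficiently large in terms of $m,d,\beta$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on these parameters. A subscript $\alpha$ allows dependence on an error level $\alpha\in(0,1)$.

**Definition 2 (Data model).** A distribution $P$ on $\mathbb R^d$ belongs to $\mathcal P$ if the following hold.

1. Its support $M$ is a compact $m$-dimensional manifold without boundary, on which $P$ has a density $f\ge1/L$.
2. Inside each ball $B(\mathbf p,1/L)$ with $\mathbf p\in M$, the manifold is a graph over the tangent ball of radius $1/L$ at $\mathbf p$. The graph map and $f$, as functions of the tangent coordinate, have $C^\beta$ norm at most $L$.

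Thus every ball of radius $r$ has mass $\lesssim r^m$. Its mass is also $\gtrsim r^m$ if it is centered on $M$ and $r\le1/L$.

A *configuration at scale $x$* consists of $P\in\mathcal P$, a query $\mathbf b\in\mathbb R^d$, and points $\mathbf c_1,\dots,\mathbf c_J\in M$ such that the matrix with columns $\mathbf c_j-\mathbf b$ has all singular values in $[x/L,x]$. For $J=1$ this just says that $x/L\le\|\mathbf b-\mathbf c_1\|\le x$. The samples $X_1,\dots,X_n$ are then drawn independently from $P$.

**Definition 3 (Detector).** A *$(k,J)$-detector* receives the mutual distances of $\mathbf b,\mathbf c_1,\dots,\mathbf c_J$. For each of the $k$ samples nearest to $\mathbf b$, it also receives the distances from that sample to these $J+1$ points. It decides by any rule, possibly randomized, whether to raise an alarm. The minimax error is

$$
\mathcal R(\delta)=\inf_{\text{detectors}}\Big\{\sup_{\mathbf b\in M}\Pr(\text{alarm})+\sup_{\operatorname{dist}(\mathbf b,M)\ge\delta x}\Pr(\text{no alarm})\Big\},
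$$

where both suprema run over configurations at scale $x$.

For $J\ge1$, we call $x$ *$k$-local* if $0<x\le Lr_k$. This covers the scale of the $(k/2)$-th neighbor, which Weerasinghe et al. use as their reference. For $J=0$, *$k$-local* means $x=r_k$.

Solving $r_k^\beta=\delta_k^2$ shows that $k_n\to\infty$, $k_n/n\to0$, and

$$
r_{k_n}^{\beta/2}\asymp\delta_{k_n}\asymp\delta_n^*.
\tag{4}
$$

Let $A$ be the affine span of $\mathbf b,\mathbf c_1,\dots,\mathbf c_J$. We identify it with $\mathbb R^J$ by placing the origin at $\mathbf b$ and applying Gram–Schmidt to the vectors $\mathbf c_j-\mathbf b$. For a sample $X$, let $T$ be its orthogonal projection on $A$, and let $S=\operatorname{dist}(X,A)^2$.

**Lemma 1.** *Given the mutual distances of $\mathbf b,\mathbf c_1,\dots,\mathbf c_J$, the distances from $X$ to these points determine $(T,S)$, and conversely.*

*Proof.* By polarization, the distances determine the Gram matrix of the vectors $\mathbf c_j-\mathbf b$ and their inner products with $X-\mathbf b$. These determine $T$. The identity $\|X-t\|^2=\|T-t\|^2+S$ for $t\in A$ gives $S$ and the converse. ∎

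The lower bounds use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least one minus the total variation distance. If two laws have squared Hellinger distance $H^2=\int(\sqrt{p_1}-\sqrt{p_0})^2$, their $n$-fold products have total variation distance at most $\sqrt{nH^2}$.

**Lemma 2.** *Let $k\ge3$, $0<\kappa\le1$, $\delta=\kappa\delta_k$, $\rho\asymp r_k$ and $\lambda\asymp\delta^2\rho^2$. Let $p_0,p_1$ be nonnegative functions on*

$$\Omega_\rho=\{(t,v)\in\mathbb R^J\times(0,\infty):\|t\|^2+v\le\rho^2\}.$$

*Suppose that $p_0\lesssim v^{q/2-1}$, that $p_1$ has mass $\lesssim\rho^J\lambda^{q/2}$ on $\{v\le2\lambda\}$, and that $|p_1-p_0|\lesssim(\lambda/v)p_0$ for $v>2\lambda$. Then*

$$n\int_{\Omega_\rho}(\sqrt{p_1}-\sqrt{p_0})^2\lesssim\kappa.$$

*Proof.* Bound the integrand by $p_0+p_1$ for $v\le2\lambda$, and by $O((\lambda/v)^2p_0)$ otherwise. The integral is at most a constant times

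$$
\rho^J\Big(\lambda^{q/2}+\lambda^2\int_{2\lambda<v<\rho^2}v^{q/2-3}\,dv\Big)
\lesssim\rho^m\begin{cases}\delta^q,&q\le3,\\ \delta^4(1+\ln(1/\delta)),&q=4,\\ \delta^4,&q\ge5.\end{cases}
$$

Now use $n\rho^m\asymp k$ and (1). ∎

## 5 Theoretical Bounds on Detection

### 5.1 A Lower Bound Based on the Neighborhood Size

The first attack rotates a benign point about the reference points. It needs no knowledge of the sample.

**Theorem 1.** *For every $\alpha$ there are $\kappa>0$ and $k_0$ with the following property. Let $k_0\le k\le\kappa n$, and let $x$ be $k$-local. Take a configuration at scale $x$ with query $\mathbf a\in M$, such that inside $B(\mathbf a,1)$ the distribution $P$ is uniform on an $m$-plane $\Pi$. Then there is a point $\mathbf b$, with the same distances to the references as $\mathbf a$, such that*

$$\operatorname{dist}(\mathbf b,M)=\kappa\delta_kx,\qquad\|\mathbf b-\mathbf a\|\le2\kappa\delta_kx,$$

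*and the inputs of a $(k,J)$-detector at $\mathbf a$ and at $\mathbf b$ have total variation distance at most $\alpha$.*

*Proof.* Put $\delta=\kappa\delta_k$, and let $\nu$ be a unit normal to $\Pi$. If $J=0$, take $\mathbf b=\mathbf a+\delta x\nu$, and set $\vartheta=0$ and $\ell=\delta x$.

If $J\ge1$, let $\mathbf z$ be the projection of $\mathbf a$ on the affine span $A_0$ of the references. The singular value condition gives $x/(L\sqrt J)\le\|\mathbf a-\mathbf z\|\le x$. Take

$$
\mathbf b=\mathbf z+(\mathbf a-\mathbf z)\cos\vartheta+\|\mathbf a-\mathbf z\|\,\nu\sin\vartheta,
\qquad \vartheta=\arcsin\frac{\delta x}{\|\mathbf a-\mathbf z\|}.
$$

This rotation fixes $A_0$ pointwise, and $\vartheta\asymp\delta$. Set $\ell(t)=\operatorname{dist}(t,A_0)\tan\vartheta$. In both cases the geometric assertions hold for small $\kappa$.

Choose $\rho\asymp r_k$ so that $B(\mathbf a,\rho)$ has mass $2k/n$. For small $\kappa$, the balls of radius $\rho$ about $\mathbf a$ and $\mathbf b$ lie in $B(\mathbf a,1)$ and have masses $\gamma_0,\gamma_1\le1/2$.

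For a sample in $\Pi$, let $w\in\mathbb R^q$ be its component orthogonal to the affine span of $\mathbf a$ and the references. Then $S=\|w\|^2$ for the query $\mathbf a$. For the query $\mathbf b$, the projection is contracted by $\cos\vartheta$ in one direction, and $S=\|w\|^2+\ell(T)^2$. On $\Omega_\rho$, the two densities of $(T,S)$ are therefore

$$
p_0(t,v)=C_0v^{q/2-1},\qquad
p_1(t,v)=\frac{C_0}{\cos\vartheta}\,(v-\ell(t)^2)^{q/2-1}\,\mathbf 1\{v>\ell(t)^2\},
$$

with $C_0\asymp1$. Since $x\lesssim\rho$, we can choose $\lambda\asymp\delta^2\rho^2$ with $\ell^2\le\lambda$ on $\Omega_\rho$. Also $1/\cos\vartheta-1\lesssim\lambda/\rho^2\le\lambda/v$. Hence Lemma 2 applies.

Replace every observation outside $\Omega_\rho$ by a blank symbol. The blank contributes

$$
\big(\sqrt{1-\gamma_1}-\sqrt{1-\gamma_0}\big)^2\le(\sqrt{\gamma_1}-\sqrt{\gamma_0})^2\le\int_{\Omega_\rho}(\sqrt{p_1}-\sqrt{p_0})^2
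$$

to the squared Hellinger distance. The two censored samples thus have total variation distance $O(\sqrt\kappa)$.

A censored sample determines the detector's input if it has at least $k$ nonblank entries. For the query $\mathbf a$, Chebyshev's inequality shows that this fails with probability at most $2/k$. Choose $\kappa$ and $k_0$ so that $O(\sqrt\kappa)+2/k\le\alpha$. ∎

For $J=1$ the attack has $\|\mathbf b-\mathbf c\|=\|\mathbf a-\mathbf c\|$. It lies exactly between the two directions, towards and away from $\mathbf c$, that Weerasinghe et al. consider.

### 5.2 An Additional Lower Bound Based on Curvature

Theorem 1 suggests taking $k$ as large as possible. We next show that the gain stops at $k_n$. The construction twists a sphere about $A$, so that outside a small cap every point keeps its distances to the query and to all the references.

**Theorem 2.** *For every $\alpha$ there is $\kappa>0$ such that the following holds for all large $n$ and all $k_n$-local $x$. There are two configurations at scale $x$ with the same points $\mathbf b,\mathbf c_1,\dots,\mathbf c_J$ and with distributions $P_0,P_1$, such that:*

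1. *$P_0$ is uniform on a unit sphere containing $\mathbf b$;*
2. *$\mathbf b$ is at distance at least $\kappa\delta_{k_n}x$ from the support of $P_1$;*
3. *the inputs of an $(n,J)$-detector under $P_0$ and $P_1$ have total variation distance at most $\alpha$.*

*Proof.* Put $\delta=\kappa\delta_{k_n}$ and $\rho=2Lr_{k_n}$. By (4),

$$\delta^2\lesssim\kappa^2\rho^\beta\le\kappa^2\rho^2.\tag{5}$$

**Step 1: Construction.** Work in $\mathbb R^m\times\mathbb R^2\subseteq\mathbb R^d$, and write $u=(t,w)\in\mathbb R^J\times\mathbb R^q$ for the first factor. If $J\ge1$, place $\mathbf b,\mathbf c_1,\dots,\mathbf c_J$ at the vertices of a regular simplex in the $t$-space, centered at zero and with edge $x/\sqrt J$. The singular values then lie in $[x/\sqrt{2J},x]$, and the circumradius satisfies $R\le x\le\rho/2$. If $J=0$, take $\mathbf b=0$ and $R=0$. Up to a fixed isometry, $T=t$.

For $\|u\|\le1/2$, define

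$$g(u)=\sqrt{1-R^2}-\sqrt{1-\|u\|^2}.$$

The graph of $(g,0)$ is a cap of a unit $m$-sphere through all $J+1$ points. Let $P_0$ be uniform on this sphere.

Let $\ell(t)$ be affine, with $\ell(\mathbf c_j)=0$ and $\ell(\mathbf b)=2\delta x$. Then $\|\nabla\ell\|\lesssim\delta$ and $|\ell|\lesssim\delta\max\{\|u\|,\rho\}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes on $[0,1]$ and equals one on $[4,\infty)$. Put

$$
\chi_\rho=\chi(\|u\|^2/\rho^2),\qquad
\tilde\ell=\big(1-\chi(64\|u\|^2)\big)\ell,\qquad
h=\Big(g\sqrt{1-\chi_\rho\tilde\ell^{\,2}/g^2},\ \tilde\ell\Big).
$$

The first component of $h$ is understood to be $g$ on $\|u\|\le\rho$. Note that $h=(g,0)$ for $\|u\|\ge1/4$. Let $P_1$ be the image of $P_0$ under the map that sends $(u,g(u),0)$ to $(u,h(u))$ and fixes the rest of the sphere.

**Step 2: Regularity.** On $\rho\le\|u\|\le1/2$ we have $g\asymp\|u\|^2$. There, for $0\le i\le\beta+1$,

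$$
\|D^ig\|\lesssim\|u\|^{2-i},\quad
\|D^i(1/g)\|\lesssim\|u\|^{-2-i},\quad
\|D^i\tilde\ell\|\lesssim\delta\|u\|^{1-i},\quad
\|D^i\chi_\rho\|\lesssim\|u\|^{-i}.
$$

Hence $Y=\chi_\rho\tilde\ell^{\,2}/g^2$ satisfies $\|D^iY\|\lesssim\delta^2\|u\|^{-2-i}$. By (5), $Y\le1/2$ for small $\kappa$. So $h$ is smooth, and $\sqrt{1-Y}-1$ obeys the same bounds as $Y$. The function $\eta=g(\sqrt{1-Y}-1)$ vanishes on $\|u\|\le\rho$ and satisfies

$$\|D^i\eta\|\lesssim\delta^2\|u\|^{-i}.$$

By (5), $h-(g,0)=(\eta,\tilde\ell)$ has $C^\beta$ norm $O(\kappa)$.

The density of $P_1$ is that of $P_0$ multiplied by the ratio of the two volume elements. The metric tensors differ by

$$
\nabla g\nabla\eta^\top+\nabla\eta\nabla g^\top+\nabla\eta\nabla\eta^\top+\nabla\tilde\ell\,\nabla\tilde\ell^{\top}.
$$

The first three terms vanish on $\|u\|\le\rho$, and their $i$-th derivatives are $O(\delta^2\|u\|^{-i})$ for $i\le\beta$. The last term has $C^\beta$ norm $O(\delta^2)$. So the ratio of volume elements is within $O(\kappa^2)$ of one in $C^\beta$. Since $L$ is large, $P_0,P_1\in\mathcal P$ for small $\kappa$.

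We have $h(\mathbf c_j)=0$, so the references lie on both supports. The map $h$ is 1-Lipschitz and $\|h(\mathbf b)\|=2\delta x$. Therefore

$$
\|u-\mathbf b\|^2+\|h(u)\|^2\ge\tfrac12\big(\|u-\mathbf b\|+\|h(u)\|\big)^2\ge\tfrac12\|h(\mathbf b)\|^2.
\tag{6}
$$

The rest of the sphere is at distance $\gtrsim1$ from $\mathbf b$. This proves assertion 2.

**Step 3: Indistinguishability.** Put $v=\|w\|^2$. For large $n$ we have $2\rho\le1/8$. The values of $S$ before and after the twist are then

$$S_0(t,v)=v+g^2,\qquad S_1(t,v)=S_0(t,v)+(1-\chi_\rho)\ell(t)^2.$$

They agree outside $\Omega_{2\rho}$. Adding a common measure to two measures does not increase their Hellinger distance. It therefore suffices to compare the contributions of $\Omega_{2\rho}$.

On this set, $\partial_vS_0=\sqrt{1-R^2}/\sqrt{1-\|u\|^2}\in[1/2,2]$ and $|\partial_v^2S_0|\lesssim1$. The difference $\Delta=S_1-S_0$ satisfies $0\le\Delta\lesssim\delta^2\rho^2$ and $|\partial_v\Delta|\lesssim\delta^2$, and it vanishes at the outer boundary. For each $t$ we can thus define an increasing map $\phi_t$ by $S_0(t,\phi_t(v))=S_1(t,v)$. It fixes the right endpoint $4\rho^2-\|t\|^2$, and for some $\lambda\asymp\delta^2\rho^2$,

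$$0\le\phi_t(v)-v\le\lambda,\qquad|\phi_t'(v)-1|\lesssim\lambda/\rho^2.$$

Hellinger distance is invariant under the injective map $(t,v)\mapsto(t,S_0(t,v))$. So we may compare the density of $(t,v)$,

$$p_0(t,v)=C_0v^{q/2-1}(1-\|t\|^2-v)^{-1/2},$$

with its image $p_1$ under $(t,v)\mapsto(t,\phi_t(v))$.

Since $\phi_t(v)\ge v$, the mass of $p_1$ on $\{v\le2\lambda\}$ is at most that of $p_0$. For $v>2\lambda$, the point $v'=\phi_t^{-1}(v)$ exists and lies in $[v-\lambda,v]$. Hence

$$p_1(t,v)=p_0(t,v')/\phi_t'(v')=p_0(t,v)\big(1+O(\lambda/v)\big).$$

Lemma 2 now bounds the total variation distance by $O(\sqrt\kappa)$. ∎

### 5.3 A Matching Upper Bound

The detector estimates a function on $A$ that is comparable to the squared distance to $M$. This function and its gradient vanish at a reference point. The estimation error at $\mathbf b$ therefore shrinks quadratically as the reference approaches $\mathbf b$.

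**Theorem 3.** *For every $\alpha$ there are $K$ and $k_0$ such that $\mathcal R(K\delta_k)\le\alpha$ whenever $k_0\le k\le k_n$ and $x$ is $k$-local.*

*Proof.* Choose $\rho\asymp r_k$, with $\rho\le r_k$, so that every ball of radius $(\sqrt m+1)\rho$ has mass at most $k/(2n)$. We use only samples in the ball of this radius about $\mathbf b$. By Chebyshev's inequality, all of them are among the $k$ nearest, except with probability at most $2/k$. Put

$$
\delta=\delta_k,\quad N=8m\beta,\quad\tau=k^{-1/N},\quad
\mu=\frac{\operatorname{dist}(\mathbf b,M)}x,\quad\theta=\mu+\rho,\quad\varepsilon=\delta^2+\mu\delta.
$$

From $\rho^\beta\le\delta^2$ and $k^{-1}\le\delta\le k^{-1/4}$, we obtain

$$
x\lesssim\rho\le\tau^4,\quad\rho^{\beta-1}\le\delta,\quad\theta\rho^{\beta-1}\le\varepsilon,\quad\tau^{2N}\le\delta^2,\quad k\tau^{2m}\ge\sqrt k.
\tag{7}
$$

Let $U=[-\rho,\rho]^J\subseteq A$. For $J=0$ this is the point $\mathbf b$, and integration over $U$ means evaluation. Let $\mathbf p=\mathbf c_1$ if $J\ge1$, and let $\mathbf p$ be a point of $M$ nearest to $\mathbf b$ if $J=0$. Throughout, $k_0$ is taken sufficiently large.

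**Step 1: Screening large perturbations.** Raise an alarm if some $t\in U$ has no sample within distance $\tau^2\rho$. Lemma 1 makes this observable. We claim that the alarm is certain unless $\theta\lesssim\tau^2$, and that it has probability $o(1)$ if $\mathbf b\in M$.

For $J=0$ the first claim is immediate. For $J\ge1$, let $\pi$ be the projection on the normal space at $\mathbf p$. The graph representation gives, for $z$ near $\mathbf p$,

$$\operatorname{dist}(z,M)=\|\pi(z-\mathbf p)\|+O(\|z-\mathbf p\|^2).$$

Let $\omega$ be the operator norm of $\pi$ on the directions of $A$. Applying this formula at $\mathbf b$ and the $\mathbf c_j$, and using the singular value condition, gives $\omega\lesssim\mu+x$ and $\mu\le\omega+O(x)$. Applying it on $U$ gives

$$\omega\rho-O(\rho^2)\le\max_{t\in U}\operatorname{dist}(t,M)\lesssim\omega\rho+\rho^2.$$

If there is no alarm, the maximum is at most $\tau^2\rho$. Then $\omega\lesssim\tau^2$, and so $\theta\lesssim\tau^2$.

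If $\mathbf b\in M$, then for every $J$ the set $U$ lies within $O(\rho^2)=o(\tau^2\rho)$ of $M$. Take a $(\tau^2\rho/3)$-net of $U$ with $O(\tau^{-2J})$ points. The ball of radius $2\tau^2\rho/3$ about each net point has mass $\gtrsim\sqrt k/n$, by (7). A union bound shows that all these balls contain samples with probability $1-o(1)$.

From now on we may restrict attention to configurations with $\theta\lesssim\tau^2$. We will construct a statistic $Z$ such that, with probability at least $1-\alpha/4$,

$$C^{-1}\mu^2-C_\alpha\varepsilon\le Z\le C\mu^2+C_\alpha\varepsilon.\tag{8}$$

The detector also raises an alarm when $Z>C_\alpha\delta^2$. Under (8), this does not happen if $\mu=0$. It does happen if $\mu\ge K\delta$ with $K$ large, because then $\varepsilon\le2\mu^2/K$. So (8) proves the theorem.

**Step 2: Local coordinates.** Let $W$ be the space of tangent vectors at $\mathbf p$ that are orthogonal to $A$. It has dimension $q$, and $A+W$ makes an angle $O(\theta)$ with the tangent plane. By the inverse function theorem, in a ball of fixed radius about $\mathbf b$, the manifold is the graph of a map $h$ over $A+W$. Both $h$ and $f$ have $C^\beta$ norm $O(1)$ in the coordinate $u=(t,w)$.

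A sample with coordinate $u$ has $T=t$ and $S=\|w\|^2+\|h(u)\|^2$. The density of $u$ is $\varphi=f\sqrt{\det(I+Dh^\top Dh)}$.

The point $\mathbf p$ has coordinate $(t_*,0)$ with $\|t_*\|\le x$. Let $h_0$ be the Taylor polynomial of $h$ of degree $\beta-1$ at this point. Let $\varphi_0$ be the corresponding Taylor polynomial of $f\sqrt{\det(I+Dh_0^\top Dh_0)}$. For $\|u\|\lesssim\rho$,

$$
\|h\|,\|h_0\|\lesssim\theta\rho,\quad\|Dh\|,\|Dh_0\|\lesssim\theta,\quad
\|h-h_0\|\lesssim\rho^\beta,\quad\|Dh-Dh_0\|\lesssim\rho^{\beta-1}.
$$

It follows from (7) that

$$\big|\|h\|^2-\|h_0\|^2\big|\lesssim\varepsilon\rho^2,\qquad|\varphi-\varphi_0|\lesssim\varepsilon.\tag{9}$$

As in (6), $\mu x\le\|h(0)\|\le\sqrt2\,\mu x$. Also $\|h_0(0)-h(0)\|\lesssim x^\beta\lesssim x\delta$. Hence

$$\mu^2-O(\varepsilon)\le\|h_0(0)\|^2/x^2\le2\mu^2+O(\varepsilon).\tag{10}$$

For a polynomial $Q$ on $A$, define the following functional, which the detector knows:

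$$
\Lambda Q=\begin{cases}x^{-2}Q(0),&J=0,\\ x^{-2}\big(Q(0)-Q(t_*)+\nabla Q(t_*)\cdot t_*\big),&J\ge1.\end{cases}
$$

On polynomials of degree at most $2N\beta$,

$$|\Lambda Q|\lesssim\rho^{-2}\max_U|Q|.\tag{11}$$

For $J=0$ this holds because $x\ge\rho$. For $J\ge1$, Taylor's formula bounds $|\Lambda Q|$ by $\max_{\|t\|\le x}\|D^2Q\|$. Rescaling by $\rho$ and using the equivalence of norms in finite dimension gives (11).

**Step 3: The statistic for $q\ge4$.** By (11), rescaling and the Riesz representation theorem, there is a function $V$ on $U$ with $|V|\lesssim\rho^{-J-2}$ such that $\Lambda Q=\int_UVQ$ whenever $\deg Q\le2N\beta$. Extend $V$ by zero.

Choose a smooth $\psi$ with compact support in $(1/4,1)$ such that

$$
\int\psi(s)s^{q/2-1+i}\,ds=0\quad(0\le i\le N\beta),\qquad
\int_{\mathbb R^q}\psi'(\|w\|^2)\,dw=1.
$$

This is possible because the last integral is a nonzero multiple of $\int\psi(s)s^{q/2-2}ds$, and distinct powers are linearly independent. For every $j\ge0$ and every homogeneous polynomial $H$,

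$$\int_{\mathbb R^q}\psi^{(j)}(\|w\|^2)H(w)\,dw=0\qquad\text{if }2j-1\le\deg H\le2N\beta.\tag{12}$$

For odd degree this follows from symmetry. For even degree it follows from polar coordinates and $j$ integrations by parts.

For $\tau\rho\le\sigma\le\rho$, put $\Psi_\sigma=\sigma^{2-q}V(T)\psi(S/\sigma^2)$. Then

$$
\mathbb E\Psi_\sigma=\int_UV(t)\,\sigma^2\int_{\|w\|\le1}\psi\Big(\|w\|^2+\frac{\|h(t,\sigma w)\|^2}{\sigma^2}\Big)\varphi(t,\sigma w)\,dw\,dt.
$$

By (9), replacing $h,\varphi$ by $h_0,\varphi_0$ changes this by $O(\varepsilon)$. Since $\|h_0\|/\sigma\lesssim\tau$, expanding $\psi$ about $\|w\|^2$ to order $N-1$ costs a further $O(\tau^{2N})=O(\varepsilon)$. Thus $\mathbb E\Psi_\sigma=\Lambda Q_\sigma+O(\varepsilon)$, where

$$
Q_\sigma(t)=\sigma^2\sum_{j<N}\frac1{j!}\int\psi^{(j)}(\|w\|^2)\,\Big\|\frac{h_0(t,\sigma w)}\sigma\Big\|^{2j}\varphi_0(t,\sigma w)\,dw
$$

is a polynomial of degree at most $2N\beta$.

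Fix $\|t\|\lesssim\rho$ and write $h_0(t,\sigma w)/\sigma=\xi+\zeta(w)$ with $\zeta(0)=0$. Both terms are $O(\tau)$ on $\|w\|\le1$. In the expansion of $\|\xi+\zeta\|^{2j}$, the terms of degree at most one in $\xi$ contain only monomials in $w$ of degree at least $2j-1$. By (12) they contribute nothing, even after multiplication by $\varphi_0$.

In the sum over $j$, the remaining term for $j=1$ contributes $\|\xi\|^2(\varphi_0(t_*,0)+O(\rho))$. The remaining terms for $j\ge2$ contribute $O(\tau^2\|\xi\|^2)$. Since $\varphi_0(t_*,0)\asymp1$,

$$Q_\sigma(t)\asymp\|h_0(t,0)\|^2.$$

If $J\ge1$, then $h_0(t_*,0)=0$, so $Q_\sigma$ and its gradient vanish at $t_*$. For every $J$, therefore, $\Lambda Q_\sigma\asymp\|h_0(0)\|^2/x^2$. By (10), $\mathbb E\Psi_\sigma$ satisfies the bounds in (8).

The event $\Psi_\sigma\ne0$ has probability $\lesssim\rho^J\sigma^q$, so

$$\mathbb E\Psi_\sigma^2\lesssim\rho^{-m}(\sigma/\rho)^{4-q}.$$

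If $q\ge5$, let $Z$ be the mean of $\Psi_\rho$ over the $n$ samples. Its variance is $\lesssim1/k=\delta^4$.

If $q=4$, average these means over all $\sigma=2^{-i}\rho\in[\tau\rho,\rho]$. There are $\asymp\ln k$ such scales, and the functions $\Psi_\sigma$ have disjoint supports. The variance is thus $\lesssim1/(k\ln k)=\delta^4$.

In both cases Chebyshev's inequality gives (8).

**Step 4: The statistic for $q\le3$.** For $\|t\|\lesssim\rho$ and $\|w\|\le\rho$, let $G(t,w)=\|w\|^2+\|h_0(t,w)\|^2$. Its Hessian in $w$ lies between $I$ and $3I$. Since $G(t,0)\lesssim\theta^2\rho^2$, it has a unique minimizer $w(t)$, and $\|w(t)\|\lesssim\theta\rho$. Put $E(t)=G(t,w(t))$. As in (6),

$$\tfrac12\|h_0(t,0)\|^2\le E(t)\le\|h_0(t,0)\|^2.$$

The polynomial $G$ has bounded coefficients, so implicit differentiation bounds the derivatives of $E$ up to order $\beta+2$. Let $Q$ be the Taylor polynomial of $E$ of degree $\beta+1$ at $t_*$. Then $|E-Q|\lesssim\rho^{\beta+2}\le\varepsilon\rho^2$ on $U$. If $J\ge1$, both $E$ and its gradient vanish at $t_*$. For every $J$, therefore,

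$$\Lambda Q=E(0)/x^2+O(x^\beta).$$

By (10), $\Lambda Q$ satisfies the bounds in (8).

Divide $U$ into a bounded number of equal cubes, so fine that every polynomial of degree at most $\beta+1$ varies on each cube by at most half of its maximum modulus on $U$. Retain the samples with $T_i\in U$ and $S_i\le\rho^2$. For such a polynomial $\tilde Q$, define

$$\Gamma(\tilde Q)=\max_{\text{cubes}}\Big|\min_{i:\,T_i\in\text{cube}}\big(S_i-\tilde Q(T_i)\big)\Big|.$$

Let $\widehat Q$ minimize $\Gamma$ to within $\delta^2\rho^2$, and put $Z=\Lambda\widehat Q$. If some cube has no retained sample, put $Z=0$.

By (9), every retained sample has $S_i-Q(T_i)\ge-O(\varepsilon\rho^2)$. For a constant $C_1$, the event that $t$ lies in a given cube and $\|w-w(t)\|\le C_1\delta\rho$ has probability $\gtrsim C_1^q\delta^q\rho^m\asymp C_1^q/n$. Choose $C_1$, depending on $\alpha$, so that every cube has such a sample with probability at least $1-\alpha/4$. These samples are retained and satisfy $S_i-Q(T_i)\lesssim_\alpha\varepsilon\rho^2$. On this event,

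$$\Gamma_*:=\Gamma(Q)+\Gamma(\widehat Q)\lesssim_\alpha\varepsilon\rho^2.$$

In each cube, $\widehat Q-Q\le\Gamma_*$ at the sample attaining the minimum for $Q$. Likewise, $\widehat Q-Q\ge-\Gamma_*$ at the sample attaining the minimum for $\widehat Q$. On a cube where $|\widehat Q-Q|$ attains its maximum, the difference has constant sign and at least half its maximum modulus. Hence $\max_U|\widehat Q-Q|\le2\Gamma_*$. By (11), $|Z-\Lambda Q|\lesssim_\alpha\varepsilon$, which gives (8). ∎

**Corollary 1 (Detection threshold).** *For every $\alpha$ there are $\kappa,K>0$ and $k_0$ such that the following holds. Let $k_0\le k\le n$, put $\bar k=\min\{k,k_n\}$, and let $x$ be $\bar k$-local. Then $\delta_{\bar k}\asymp\max\{\delta_k,\delta_n^*\}$, and*

$$\mathcal R(\kappa\delta_{\bar k})\ge1-\alpha,\qquad\mathcal R(K\delta_{\bar k})\le\alpha.$$

*Proof.* The first assertion follows from (4). The upper bound is Theorem 3, applied to the nearest $\bar k$ samples. For $k\ge k_n$, the lower bound is Theorem 2. For $k<k_n$, apply Theorem 1 to the uniform distribution on a fixed smooth closed manifold that is flat inside $B(\mathbf a,1)$, with orthogonal tangent vectors $\mathbf c_j-\mathbf a$ of length $x$. This distribution belongs to $\mathcal P$ because $L$ is large. ∎

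**Corollary 2 (Optimality of LID).** *Let $J=0$, $\beta=2$ and $m\ge5$. Then Theorem 3 holds with the screening step followed by the statistic $Z=\widehat{\mathrm{LID}}_\rho(\mathbf b)-m$.*

*Proof.* Here $h_0$ is constant, with norm $\mu x$. By (9), for $r\in\{\rho,2\rho\}$ the set $\{u:\|u\|^2+\|h(u)\|^2\le r^2\}$ lies between two centered balls with squared radii $r^2-\mu^2x^2\pm O(\varepsilon\rho^2)$. The linear term of $\varphi_0$ integrates to zero on these balls. Hence

$$F_{\mathbf b}(r)=C_0(r^2-\mu^2x^2)^{m/2}(1+O(\varepsilon)),$$

with the same $C_0\asymp1$ at both radii. The two counts have mean $\asymp k$, so their relative errors are $O_\alpha(k^{-1/2})=O_\alpha(\delta^2)$ with probability at least $1-\alpha/4$. On that event,

$$Z=\frac m2\log_2\frac{1-\mu^2x^2/(4\rho^2)}{1-\mu^2x^2/\rho^2}+O_\alpha(\varepsilon).$$

The first term has order $\mu^2$, which gives (8). ∎

## 6 Discussion

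Take $k=n$ and first suppose that there are no reference points. The smallest detectable distance from the manifold then has order

$$
\delta_n^*\,r_{k_n}\asymp\begin{cases}n^{-1/m},&m\le3,\\ (n\ln n)^{-1/4},&m=4,\\ n^{-(\beta+2)/(2m+4\beta)},&m\ge5.\end{cases}
$$

For $m\le3$, no statistic of the query's distances can see below the order of the sample spacing. For $m\ge5$, LID can. However, the exponent stays below $1/4$ for every $\beta$, whereas the exponent $\beta/m$ available from coordinates is unbounded.

Table 2 shows the effect of reference points placed at the sample spacing. The first one closes half of the gap in the exponent between LID and manifold estimation. Further references leave the order unchanged until only four tangent directions remain unobserved.

| Information available | Smallest detectable distance |
|---|---|
| $J=0$ (attained by LID) | $n^{-2/(m+4)}$ |
| $1\le J\le m-5$ | $n^{-1/m}\,n^{-1/(m+4)}$ |
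| $J=m-4$ | $n^{-1/m}\,(n\ln n)^{-1/(m+4)}$ |
| $m-3\le J\le m-1$ | $n^{-1/m}\,n^{-1/(2m-J)}$ |
| All coordinates (Aamari and Levrard, 2019) | at most $(\ln n/n)^{2/m}$ |

*Table 2: Orders of the thresholds for $\beta=2$, $m\ge6$ and $k=n$, with $x=n^{-1/m}$ when $J\ge1$.*

These results concern noiseless data in one Euclidean representation, and the constants are not optimized. The upper bound assumes that $m$, $\beta$ and $L$ are known, and that the query and references are chosen independently of the sample. The lower bounds do not cover estimators that use all distances between neighbors, such as that of Amsaleg et al. (2019).

## 7 Conclusions

We asked how small a perturbation can be signaled by distances to a query and to benign reference points. Its relative size is $\max\{\delta_k,\delta_n^*\}$, up to constants. A rotation about the references gives the first limit, a twisted sphere gives the second, and an explicit detector attains both. In this model, no refinement of the three-point LID bounds can guarantee detection below this threshold.
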